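# Personalized PCA for Arbitrary Client Populations: A Sharp Threshold on the Local Sample Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—In personalized Principal Component Analysis (PCA), each of $m$ clients has $n$ noisy samples from its own $r$-dimensional subspace of $\mathbb R^d$. The subspaces are drawn from a population distribution, and the best that collaboration can achieve is the error of an oracle that knows this distribution. We determine when the oracle can be matched if the population is arbitrary and unknown: this is possible if and only if $n\ge\min\{r,d-r\}$. Below the threshold, two populations generate identically distributed data but require different principal components, so no number of clients suffices. At and above it, a one-round federated algorithm has excess reconstruction error $\tilde O(m^{-1/2})$. This rate is minimax optimal up to logarithms when $\min\{r,d-r\}\ge2$ and $d\ge5$. For covariance estimation with $n\ge r$, the minimax rate is $\tilde\Theta(1/m)$. Our main tool lets a client turn its $n$ samples into $n+2$ samples that carry a signed weight. The size of the weight does not depend on the dimension or the noise level when $n\ge r$. As a result, the best of any $2^K$ personalization methods can be matched within $\tilde O(\sqrt{K/m})$ in every dimension, with no held-out data.**

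## I. Introduction

Clients in a federated system usually have too few samples to estimate their own Principal Components (PCs), and they differ too much to share one set of PCs. Ozkara, Huang and Diggavi [1] addressed this with a hierarchical Bayes model in which the clients' PCs are drawn from a population distribution. For a Gaussian-type population centered at a global PC matrix, they proved that alternating Stiefel gradient descent converges to a stationary point. They observed empirically that it improves on local and global PCA, and they left other populations for future work.

Other approaches also fix the form of the heterogeneity in advance. The follow-up [2] learns the spread of the Gaussian-type population. The methods of [3], [4] shrink toward a common basis, [5] separates shared from local PCs, and [6] studies robust multi-task estimation of related eigenspaces. We ask whether clients can personalize as well as if they knew the population, when nothing is assumed about it.

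This is a nonparametric empirical Bayes question [7]. For Gaussian means the answer is yes, because the Bayes rule is determined by the score of the data density [8], [9]. In PCA with $n<d$, the score gives only the action of the posterior mean covariance on the span of the client's samples. It omits the block on the orthogonal complement. One more sample per client would reveal that block, as in Robbins' binomial example [7]. But holding out a sample only allows us to compete with an oracle that has $n-1$ samples.

The closest earlier results concern identifiability. Sufficient group sizes are known for finite mixtures [10] and for priors on VC classes [11]. In our model without noise, the law of the span of $n<r$ samples is a Radon transform of the population. Classically, this transform has a kernel exactly when $n<\min\{r,d-r\}$ (see [12] and its references). This suggests where the threshold lies. It does not show that the kernel causes reconstruction error, and it gives no statistical rates or dimension-free stability. We contribute the following.

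- **Threshold:** The oracle's reconstruction error is attainable for all populations if and only if $n\ge\min\{r,d-r\}$, at every noise level. To our knowledge, this is the first guarantee against the Bayes oracle for personalized PCA with an unrestricted population.
- **Algorithm:** We give a local procedure that simulates two additional samples using signed weights. It yields a one-round federated algorithm.
- **Rates:** We prove upper and lower bounds that match up to logarithms, of order $m^{-1/2}$ for reconstruction and $m^{-1}$ for covariance estimation.
- **High dimensions:** We prove dimension-free oracle inequalities for any finite family of personalization methods.

Our procedure is a signed version of sample amplification [13], [14], which is used in place of fresh data in [15]. For the *noiseless* subspace model, where $r$ samples reveal the subspace, [14] shows that ordinary amplification is possible exactly when $n\ge r$. Our procedure works even when the samples reveal almost nothing about the subspace. It borrows two ideas: adding noise and extrapolating back [16], and the fact that weighting a Gaussian sample by its squared volume adds two Wishart degrees of freedom [17]. Our hard populations are families of special Lagrangian subspaces [18].

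**Outline.** Section II sets up the problem, and Section III states the algorithm and the results. Sections IV and V prove the upper and lower bounds.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

Fix $1\le r<d$, and put $k:=\min\{r,d-r\}$ and $D:=r(d-r)$. Let $\mathbb G$ be the set of rank-$r$ orthogonal projectors in $\mathbb R^d$, a real algebraic variety of dimension $D$. Its convex hull is $\{M:0\preceq M\preceq I,\ \operatorname{tr}M=r\}$.

For symmetric $A$, let $\Phi(A):=\max_{Q\in\mathbb G}\langle Q,A\rangle$, the sum of the $r$ largest eigenvalues of $A$. If $Q$ and $Q'$ are maximizers for $A$ and $A'$, then
$$\Phi(A)-\langle Q',A\rangle\le\langle Q-Q',A-A'\rangle\le\sqrt{2r}\,\|A-A'\|_F. \tag{1}$$

A *standard* matrix has i.i.d. $\mathcal N(0,1)$ entries. For a signed measure, $\|\cdot\|_1$ is the total variation norm. We write $C$ for absolute constants, and $C_*,c_*$ for positive constants that depend only on $(d,r,n,\sigma)$.

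### B. Problem Formulation and the Bayes Oracle

There are clients $0,1,\dots,m$, with $m\ge2$. Client $i$ has a projector $P_i=U_iU_i^\top$, drawn independently from an unknown distribution $\Pi$ on $\mathbb G$. As in [1], its dataset $Y_i\in\mathbb R^{d\times n}$, $n\ge1$, has independent columns
$$y=U_ix+\epsilon\sim\mathcal N(0,P_i+\sigma^2I),$$
where $\sigma>0$ is known. Put $\tau^2:=1+\sigma^2$. Let $p_P$ be the density of a dataset given $P$, and define
$$p_\Pi:=\int p_P\,d\Pi,\qquad N_\Pi:=\int P\,p_P\,d\Pi,\qquad M_\Pi:=N_\Pi/p_\Pi .$$
Thus $M_\Pi(Y)=\mathbb E[P\mid Y]$.

A *rule* is a measurable map $M:\mathbb R^{d\times n}\to\operatorname{conv}\mathbb G$. Its risk is
$$R_\Pi(M):=\tfrac12\mathbb E\|M(Y)-P\|_F^2 .$$
This measures the error of the covariance estimate $M(Y)+\sigma^2I$, and it is minimized by $M_\Pi$.

A *PCA rule* $Q$ takes values in $\mathbb G$. Its reconstruction error on a fresh sample $y$ of the same client is
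$$\mathbb E\|y-Q(Y)y\|^2=(d-r)\sigma^2+R_\Pi(Q),\qquad R_\Pi(Q)=r-\int\langle Q,N_\Pi\rangle\,dY. \tag{2}$$
So the best PCA rule $Q_\Pi$ projects onto $r$ leading eigenvectors of $M_\Pi(Y)$.

A *procedure* uses $Y_1,\dots,Y_m$ and randomness to choose a rule, which client $0$ applies to $Y_0$. This covers every algorithm with access to all the data, and by symmetry client $0$ may be any participant. The minimax regrets are
$$\mathrm{Reg}^{\rm pca}_m:=\inf_{\hat Q}\sup_\Pi\big[\mathbb ER_\Pi(\hat Q)-R_\Pi(Q_\Pi)\big],\qquad 
\mathrm{Reg}^{\rm cov}_m:=\inf_{\hat M}\sup_\Pi\big[\mathbb ER_\Pi(\hat M)-R_\Pi(M_\Pi)\big],$$
where $\hat Q$ must be a PCA rule and $\Pi$ ranges over all distributions on $\mathbb G$.

## III. Main Results

---
**Algorithm 1** Signed sample amplification at one client

**Input:** Data $Y\in\mathbb R^{d\times n}$, rank $q\le\min\{n,d\}$, scale $s>0$, parameter $\rho\in(0,1]$, and degree $J\ge q$.

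1. Set $t_j=\frac{\rho}{16}(1-\cos\frac{j\pi}{J})$ for $0\le j\le J$. Let $c_0,\dots,c_J$ satisfy $\sum_jc_jg(t_j)=g^{(q)}(0)$ for all polynomials $g$ of degree at most $J$.
2. Draw $j$ with probability $|c_j|/\|c\|_1$, and draw a uniform $q\times q$ signed permutation matrix $\Gamma$.
3. Set $\Delta=\frac14(2I+\Gamma+\Gamma^\top)$ and $T=(I+t_j\Delta)^{-1}$.
4. Draw standard $G\in\mathbb R^{d\times q}$ and $G'\in\mathbb R^{d\times2}$, and a Haar orthogonal matrix $O$ of size $q+2$.
5. Obtain $\tilde Y$ from $Y$ by replacing its first $q$ columns $Y_{[q]}$ with
$$\big[\,Y_{[q]}T^{1/2}+sG(I-T)^{1/2},\ \ sG'\,\big]\,O .$$

**Output:** $\tilde Y\in\mathbb R^{d\times(n+2)}$ and $w=\frac{(-4)^q}{q!}\|c\|_1\operatorname{sgn}(c_j)\det(\Gamma)\det(T)^{q/2}$.

---

**Algorithm.** The client weakens the signal in $q$ of its samples, appends two columns of pure noise, and mixes these columns by a random rotation. Each step loses information. On average over clients, the signed weight compensates for the loss, and the output behaves like $n+2$ real samples.

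### A. Amplification Results

Let $Y$ and $Y^+$ have $n$ and $n+2$ independent $\mathcal N(0,\Sigma)$ columns. A *$(\Lambda,\eta)$-amplifier* for a family of covariances is a single randomized map $Y\mapsto(w,\tilde Y)$ with $|w|\le\Lambda$ such that
$$\big|\mathbb E[wf(\tilde Y)]-\mathbb Ef(Y^+)\big|\le\eta\|f\|_\infty$$
for every $\Sigma$ in the family and every bounded measurable $f$.

**Lemma 1** (Two additional samples)**.** *Consider all $\Sigma=s^2(I+B)$ with $\operatorname{rank}B\le q$ and $I+B\succeq\rho I$. For $\eta\in(0,1)$, let $J=\lceil40q+q^2+2\log_2(\rho^{-q}/\eta)\rceil$. Then Algorithm 1 is a $(\Lambda,\eta)$-amplifier with*
$$\Lambda=\rho^{-q}(16J/q)^{2q}.$$
*If $B\succeq0$, then every $f\ge0$ also satisfies*
$$\mathbb E[|w|f(\tilde Y)]\le\Lambda\det(I+B)\,\mathbb Ef(Y^+). \tag{3}$$

Our model fits Lemma 1 in two ways:
$$\begin{aligned}(q,s,\rho)&=(r,\sigma,1), & B&=P/\sigma^2;\\ (q,s,\rho)&=(d-r,\tau,\sigma^2/\tau^2), & B&=-(I-P)/\tau^2.\end{aligned} \tag{4}$$
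With the first choice, $\Lambda$ does not depend on $d$, $n$ or $\sigma$. With slightly more samples, the weight can be bounded by an absolute constant.

**Lemma 2** (Bounded weights)**.** *Consider all $\Sigma=s^2(I+B)$ with $B\succeq0$ and $\operatorname{rank}B\le q$. If $n\ge400qJ^3$ for an integer $J\ge1$, there is a $(28,\,4\cdot2^{-J/2})$-amplifier.*

Both lemmas allow arbitrary loading matrices, with unequal and unknown eigenvalues.

### B. The Threshold

**Theorem 1.** *For all $d,r,n$ and $\sigma>0$, $\mathrm{Reg}^{\rm pca}_m\to0$ as $m\to\infty$ if and only if $n\ge k$. More precisely:*

*(a) Let $n<k$ and $L:=\lfloor k/(n+1)\rfloor$. For every $m$,*
$$\mathrm{Reg}^{\rm pca}_m\ge L\gamma\qquad\text{and}\qquad\mathrm{Reg}^{\rm cov}_m\ge L\gamma^2,$$
*where $\gamma=\gamma(n,\sigma)>0$ and $\gamma\to1/2$ as $\sigma\to0$. This holds even if $\Pi$ is known to be one of two given populations.*

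*(b) Let $n\ge k$. Then*
$$\mathrm{Reg}^{\rm pca}_m\le C_*\frac{(\log m)^{2k+D/2}}{\sqrt m}.$$
*The bound is attained in one round, with each client uploading at most $C_*(\log m)^D$ real numbers. If $k\ge2$ and $d\ge5$, then also $\mathrm{Reg}^{\rm pca}_m\ge c_*/\sqrt m$.*

*(c) Let $n\ge r$. Then*
$$\frac{c_*}{m}\le\mathrm{Reg}^{\rm cov}_m\le C_*\frac{(\log m)^{4r+D+3}}{m}.$$

**Remark 1.** In the usual case $r\le d/2$, the threshold is one sample per PC, however large the dimension or the noise. The experimental setting $(d,r,n)=(30,10,10)$ of [1] lies exactly at the threshold. The setting $(100,20,10)$ lies below it, so there the oracle cannot be matched without some assumption on the population.

### C. Dimension-Free Guarantees

The constants in Theorem 1 grow quickly with $d$, since all populations are allowed. We next compete with a given family $\mathcal M$ of rules, still for an arbitrary population.

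Let $b:=8\tau^2(r+\log m)$. For a matrix $[Y,y,y']$ with $n+2$ columns, define
$$\ell_M([Y,y,y']):=\tfrac12\|M(Y)\|_F^2-\min\{y^\top M(Y)y,\ b\}.$$
Each client runs Algorithm 1 with the first choice in (4) and $\eta=1/m$, so that $\Lambda\le(C(r+\log m))^{2r}$. The server selects
$$\hat M\in\arg\min_{M\in\mathcal M}\ \frac1m\sum_{i=1}^m w_i\,\ell_M(\tilde Y_i). \tag{5}$$

**Theorem 2.** *Let $n\ge r$ and $|\mathcal M|\le2^K$, where $K\ge2$ is an integer.*

*(a) For every $d$ and $\Pi$,*
$$\mathbb ER_\Pi(\hat M)\le\min_{M\in\mathcal M}R_\Pi(M)+C\Lambda b\sqrt{K/m}.$$
*If $n\ge Cr\log^3m$, using the amplifier of Lemma 2 gives this bound with $\Lambda=28$.*

*(b) Write $\mathcal E(M):=R_\Pi(M)-R_\Pi(M_\Pi)$. With Algorithm 1, for every $d$ and $\Pi$,*
$$\mathbb E\,\mathcal E(\hat M)\le2\min_{M\in\mathcal M}\mathcal E(M)+C(\tau/\sigma)^{2r}\Lambda^2b^2K/m.$$

*(c) For all sufficiently large $d$, there is a family $\mathcal M$ of $2^K$ PCA rules such that every procedure $\hat Q$ returning a PCA rule has*
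$$\sup_\Pi\Big[\mathbb ER_\Pi(\hat Q)-\min_{Q\in\mathcal M}R_\Pi(Q)\Big]\ge\tfrac18\min\Big\{1,\ \sigma^2\sqrt{K/(mn)}\Big\}.$$

**Remark 2.** Once the global PC matrix and the heterogeneity parameter are fixed, the local solver of [1] with a fixed initialization is a PCA rule. At fixed numerical precision there are $2^{O(rd)}$ such rules. For fixed $r$ and $\sigma$, (5) therefore comes within $\tilde O(\sqrt{d/m})$ of the best of them, whether or not the population has the form assumed in [1]. This is a statistical guarantee. The cost of solving (5) depends on $\mathcal M$.

## IV. Proofs of the Upper Bounds

### A. Useful Facts and Proofs of the Lemmas

**Fact 1** ([19, Ch. 3])**.** *If $X\in\mathbb R^{q\times N}$ is standard and $N\ge q$, then $W=XX^\top$ has density proportional to $(\det W)^{(N-q-1)/2}e^{-\operatorname{tr}W/2}$. Its determinant is distributed as a product of independent $\chi^2_N,\dots,\chi^2_{N-q+1}$ variables.*

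**Fact 2.** *If the law of $X$ is invariant under right multiplication by orthogonal matrices, it is determined by the law of $XX^\top$.*

This holds because the level sets of $X\mapsto XX^\top$ are the orbits of the action.

**Fact 3.** *For a uniform signed permutation matrix $\Gamma$ and any $q\times q$ matrix $W$,*
$$\mathbb E\big[\det(\Gamma)(\operatorname{tr}W+\operatorname{tr}\Gamma W)^q\big]=\det W.$$

To see this, write $\Gamma_{a,\pi(a)}=\varepsilon_a$ and expand the power. Averaging over the signs keeps only the terms containing each $\varepsilon_a$ once, which gives $\operatorname{sgn}(\pi)\,q!\prod_aW_{\pi(a),a}$. Then average over $\pi$.

*Proof of Lemma 1.* Rescale so that $s=1$. The last $n-q$ columns are untouched and independent of the others, so we may take $n=q$.

Fix $\Gamma$, and note that $0\preceq\Delta\preceq I$. For $t\ge0$, put $T=(I+t\Delta)^{-1}$. Let $\mu_t$ be $\det(T)^{q/2}$ times the law of $YT^{1/2}+G(I-T)^{1/2}$. That law is centered Gaussian with covariance $I+T\otimes B$. Let $\mathcal K$ be the Markov kernel that appends $G'$ and multiplies by $O$. Then $\mathbb E[wf(\tilde Y)]=\int f\,d\nu$, where
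$$\nu=\frac{(-4)^q}{q!}\,\mathbb E_\Gamma\Big[\det(\Gamma)\sum_jc_j\,\mathcal K\mu_{t_j}\Big].$$
We compare $\nu$ with
$$\nu^*:=\frac{(-4)^q}{q!}\,\mathbb E_\Gamma\Big[\det(\Gamma)\,\mathcal K\,\partial_t^q\mu_t\big|_{t=0}\Big].$$

*Step 1: $\nu$ is close to $\nu^*$.* Write $B=\sum_{a=1}^q\beta_av_av_a^\top$ with orthonormal $v_a$. Under $\mu_0$, the vectors $\xi_a=Y^\top v_a/\sqrt{1+\beta_a}$ are independent and standard. Only these $q$ rows have a law that depends on $t$, with covariance $I+\beta_aT$. Put $S_a=t\Delta/(1+\beta_a)$. Dividing the Gaussian densities gives
$$\frac{d\mu_t}{d\mu_0}=\prod_{a=1}^q\det(I+S_a)^{-1/2}\exp\Big(-\frac{\beta_a}2\,\xi_a^\top S_a(I+S_a)^{-1}\xi_a\Big). \tag{6}$$

For complex $|t|\le\rho/4$, both $\|S_a\|_{op}$ and $|\beta_a|\|S_a\|_{op}$ are at most $1/4$. So (6) is holomorphic on this disc, with modulus at most
$$(4/3)^{q^2/2}\exp\Big(\tfrac16\sum_a\|\xi_a\|^2\Big).$$
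The $\mu_0$-integral of this bound is $2^{q^2/2}$. By Cauchy's estimate, the $l$-th Taylor coefficient of $\mu_t$ has norm at most $2^{q^2/2}(4/\rho)^l$.

Since $t_j\le\rho/8$, the Taylor remainder after degree $J$ has norm at most $2^{q^2/2-J}$ at each node. The coefficients $c_j$ differentiate the Taylor polynomial exactly, and $\mathcal K$ is a contraction. Hence
$$\|\nu-\nu^*\|_1\le\frac{4^q}{q!}\|c\|_1\,2^{q^2/2-J}. \tag{7}$$

*Step 2: $\nu^*$ is the law of $Y^+$.* Write $B=FF^\top$ with $F\in\mathbb C^{d\times q}$, using imaginary columns for negative eigenvalues. Let $H$ consist of the first $q$ rows of $O$. Let $X\in\mathbb R^{q\times q}$ be standard and independent of $H$, and put $W=X^\top X$. The Fourier transform of $\mathcal K\mu_t$ at $\Xi\in\mathbb R^{d\times(q+2)}$ is
$$e^{-\|\Xi\|_F^2/2}\det(T)^{q/2}\,\mathbb E\,e^{-\operatorname{tr}(TH\Xi^\top B\Xi H^\top)/2}
=e^{-\|\Xi\|_F^2/2}\,\mathbb E\big[e^{-t\operatorname{tr}(\Delta W)/2}e^{\mathrm i\operatorname{tr}(\Xi^\top FXH)}\big].$$
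The equality is the Gaussian integral over $X$, which is valid for complex $F$.

We have $\operatorname{tr}(\Delta W)/2=(\operatorname{tr}W+\operatorname{tr}\Gamma W)/4$. Differentiate $q$ times at $t=0$ and apply Fact 3. The Fourier transform of $\nu^*$ is then
$$e^{-\|\Xi\|_F^2/2}\ \mathbb E\Big[\frac{\det W}{q!}\,e^{\mathrm i\operatorname{tr}(\Xi^\top FXH)}\Big]. \tag{8}$$

By Fact 1, the weight $\det(W)/q!$ has mean one, and it changes the law of $XX^\top$ from Wishart with $q$ degrees of freedom to Wishart with $q+2$. The matrix $XH$ is right-invariant, and $(XH)(XH)^\top=XX^\top$. By Fact 2, under the weighted law $XH$ is a standard $q\times(q+2)$ matrix. So (8) equals $\exp(-\frac12\operatorname{tr}\Xi^\top(I+B)\Xi)$, the characteristic function of $Y^+$.

*Step 3: the size of the weight.* The number $c_j$ is the $q$-th derivative at $0$ of $\prod_{i\ne j}(t-t_i)/(t_j-t_i)$. The nodes are nonnegative and increasing, so $(-1)^{j+q}c_j\ge0$. Let $\mathsf T_J$ be the Chebyshev polynomial. Since $\mathsf T_J(1-16t_j/\rho)=(-1)^j$,
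$$\|c\|_1=(16/\rho)^q\,\mathsf T_J^{(q)}(1)=(16/\rho)^q\prod_{i=0}^{q-1}\frac{J^2-i^2}{2i+1}.$$
Using $(2q)!\ge(2q/e)^{2q}$, we get
$$|w|\le\frac{4^q}{q!}\|c\|_1\le\frac{(128J^2/\rho)^q}{(2q)!}\le\Lambda .$$
For $J\ge40q$ we have $(16J/q)^{2q}\le2^{J/2}$. Thus (7) is at most $\rho^{-q}2^{(q^2-J)/2}\le\eta$.

*Step 4: domination.* If $B\succeq0$, then (6) gives $\mu_t\le\mu_0$ for $t\ge0$. The density of $\mathcal N(0,I)$ is at most $\det(I+B)^{1/2}$ times that of $\mathcal N(0,I+B)$. The law of $Y^+$ is right-invariant, so $\mathcal K\mu_t$ is at most $\det(I+B)$ times that law. Summing with the coefficients $4^q|c_j|/q!$ proves (3). □

*Proof of Lemma 2.* Take $s=1$ and $B=FF^\top$ with $F\in\mathbb R^{d\times q}$. Write $Y^+=FX+G$ with independent standard $X$ and $G$. Put
$$z=\log\det(XX^\top)-\mathbb E\log\det(XX^\top),\qquad u_j=1+j^2\quad(0\le j\le J).$$

Let $\mathcal K_j$ replace $2j^2$ columns of $Y$ by standard noise, append two more noise columns, and multiply by a Haar orthogonal matrix of size $n+2$. By Facts 1 and 2, its output has the law of $FX+G$ with $X$ weighted by $e^{-u_jz}/\mathbb Ee^{-u_jz}$.

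Let $a_j=\prod_{i\ne j}u_i/(u_i-u_j)$ be the Lagrange coefficients for extrapolating from $u_0,\dots,u_J$ to $0$. Put $a_j'=a_j\mathbb Ee^{-u_jz}$. The amplifier applies $\mathcal K_j$ with probability $|a_j'|/\|a'\|_1$ and returns $w=\|a'\|_1\operatorname{sgn}a_j$. Its error is at most $\mathbb E|1-\sum_ja_je^{-u_jz}|$.

By Fact 1, the second derivative of $\lambda\mapsto\log\mathbb Ee^{\lambda z}$ is $\sum_{a=1}^q\psi_1(\lambda+\frac{n+3-a}2)$, where the trigamma function satisfies $\psi_1(x)\le2/x$ for $x\ge1$. For $|\lambda|\le4J^2$ all arguments are at least $n/8$, so
$$\log\mathbb Ee^{\lambda z}\le8q\lambda^2/n\le\lambda^2/(50J^3). \tag{9}$$

We have $\prod_ju_j\le4(J!)^2$ and $\prod_{i\ne j}|i^2-j^2|\ge\frac12(J-j)!(J+j)!$. Therefore
$$|a_j|\le\frac8{u_j}\cdot\frac{(J!)^2}{(J-j)!(J+j)!}\le\frac8{u_j}e^{-j^2/(2J)}.$$
Since $u_j\le2J^2$, (9) gives $\mathbb Ee^{-u_jz}\le e^{u_j/(2J)}$. Hence $\|a'\|_1\le8\sqrt e\sum_{j\ge0}(1+j^2)^{-1}\le28$.

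Finally, the Lagrange remainder formula gives
$$\Big|1-\sum_ja_je^{-u_jz}\Big|\le4(J!)^2\frac{|z|^{J+1}}{(J+1)!}e^{2J^2|z|}\le\frac{4J^{2J}}{(2J^2)^{J+1}}e^{4J^2|z|}.$$
By (9), the expectation is at most $4\cdot2^{-J}e^{0.32J}\le4\cdot2^{-J/2}$. □

### B. Proof of Theorem 2(a) and (b)

Without the clipping at $b$, the mean of $\ell_M(Y^+)$ is $R_\Pi(M)-r/2-r\sigma^2$.

Given $(P,Y)$, the variable $y^\top M(Y)y$ is a sum of independent $\chi_1^2$ variables with coefficients in $[0,\tau^2]$ that total at most $r\tau^2$. Hence $\mathbb E\exp(y^\top My/4\tau^2)\le2^{r/2}$, and
$$\Pr(y^\top My>b+t)\le m^{-2}e^{-t/4\tau^2}.$$
So clipping changes $\ell_M(Y^+)$ by at most $b/m$ in $L^2$. Since $|\ell_M|\le b$ and $\eta=1/m$,
$$\big|\mathbb E[w\ell_M(\tilde Y)]-R_\Pi(M)+r/2+r\sigma^2\big|\le2b/m. \tag{10}$$

The summands in (5) are i.i.d. and bounded by $\Lambda b$. By Hoeffding's maximal inequality, the expected largest deviation of their average from its mean, over $\mathcal M$, is at most $C\Lambda b\sqrt{K/m}$. With (10), this proves (a). For its last sentence, take $J=\lceil2\log_2(4m)\rceil$ in Lemma 2.

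For (b), put $A=M(Y)-M_\Pi(Y)$. Then $\operatorname{tr}A=0$ and $\mathbb E\|A\|_F^2=2\mathcal E(M)$. Before clipping,
$$\ell_M-\ell_{M_\Pi}=\tfrac12\langle A,M+M_\Pi\rangle-y^\top Ay.$$
The first term is at most $\sqrt r\|A\|_F$ in absolute value. With $\Sigma=P+\sigma^2I$, the second satisfies
$$\mathbb E[(y^\top Ay)^2\mid P,Y]=\langle A,P\rangle^2+2\operatorname{tr}(A\Sigma A\Sigma)\le(r+2\tau^4)\|A\|_F^2 .$$

Let $\zeta_M=w(\ell_M-\ell_{M_\Pi})(\tilde Y)$ and $V=(\tau/\sigma)^{2r}\Lambda^2b^2$. By (3) and (10),
$$|\zeta_M|\le2\Lambda b,\qquad\mathbb E\zeta_M^2\le CV(\mathcal E(M)+m^{-2}),\qquad|\mathbb E\zeta_M-\mathcal E(M)|\le4b/m .$$
Apply Bernstein's inequality and a union bound to the averages $\bar\zeta_M$ over clients. With probability at least $1-2e^{-x}$,
$$|\bar\zeta_M-\mathcal E(M)|\le\tfrac13\mathcal E(M)+CV(K+x)/m\quad\text{for all }M\in\mathcal M.$$
Since $\hat M$ minimizes $\bar\zeta_M$, on this event $\mathcal E(\hat M)\le2\min_M\mathcal E(M)+CV(K+x)/m$. Integrating over $x$ proves (b). □

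### C. Upper Bounds in Theorem 1

*A space of small dimension.* Let $\varphi$ be the density of a $d\times n$ matrix with i.i.d. $\mathcal N(0,\tau^2)$ entries. Under $\varphi$, the variable $x_P=\operatorname{tr}(Y^\top(I-P)Y)/(2\tau^2)$ is Gamma distributed with shape $\alpha+1:=n(d-r)/2$. The generating function of the Laguerre polynomials gives
$$\frac{p_P}{\varphi}=(\tau/\sigma)^{n(d-r)}e^{-x_P/\sigma^2}=\sum_{j\ge0}\tau^{-2j}\,\mathsf L_j^{(\alpha)}(x_P).$$
The terms are orthogonal in $L^2(\varphi)$, with squared norms $\tau^{-4j}\binom{j+\alpha}{j}$. Since $\tau>1$, truncation at some degree $J_0\le C_*\log m$ leaves an error of at most $1/m$ for every $P$.

Let $\mathcal H\subset L^2(\varphi)$ be the span of these truncations over $P\in\mathbb G$. The truncation is a polynomial of degree at most $J_0$ in $P$. On a variety of dimension $D$, such polynomials form a space of dimension $O(J_0^D)$. Thus
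$$\dim\mathcal H\le C_*(\log m)^D,$$
and every entry of $N_\Pi/\varphi$ is within $1/m$ of $\mathcal H$.

*Part (b).* Fix an orthonormal basis $(h_a)$ of $\mathcal H$. Client $i$ runs Algorithm 1 with $\eta=1/m$ and a choice in (4) that has $q=k$, so $\Lambda\le C_*(\log m)^{2k}$. Let $Z_i$ be the first $n$ columns of $\tilde Y_i$, and $z_i$ the next column. The client uploads the matrices
$$\Theta_{ia}=w_i\,h_a(Z_i)(z_iz_i^\top-\sigma^2I).$$
The server broadcasts their averages $\bar\Theta_a$. Client $0$ projects onto $r$ leading eigenvectors of $\sum_a\bar\Theta_ah_a(Y_0)$.

With $(1,Y^+)$ in place of $(w_i,\tilde Y_i)$, the mean of $\Theta_{ia}$ would be $\int h_aN_\Pi\,dY$. This is the coefficient of $N_\Pi/\varphi$ along $h_a$. We now bound the variance and the bias.

Given $(P,j,\Gamma,O)$, the matrix $\tilde Y$ is centered Gaussian with covariance between $\sigma^2I$ and $\tau^2I$. The same holds for $Y^+$ given $P$. Both therefore have density at most $C_*$ times that of $\mathcal N(0,\tau^2I)$. Under this last law, each entry $f$ of $h_a(Z)(zz^\top-\sigma^2I)$ has second moment at most $C_*$. So each entry of $\bar\Theta_a$ has variance at most $C_*\Lambda^2/m$. By Cauchy–Schwarz, its squared bias is at most
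$$\sup_P\ \|\nu-\nu^*\|_1\int f^2\,d|\nu-\nu^*|\le C_*\Lambda/m,$$
where $\nu$ is the signed law of the output and $\nu^*$ is the law of $Y^+$. Therefore
$$\mathbb E\int\Big\|\sum_a\bar\Theta_ah_a-N_\Pi/\varphi\Big\|_F^2\varphi\,dY\le C_*\Lambda^2(\log m)^D/m .$$
By (1), (2) and Cauchy–Schwarz, the regret is at most $\sqrt{2r}$ times the square root of this bound.

*Part (c).* The functions $N_\Pi/\varphi$ are bounded in $L^2(\varphi)$ and lie within $C_*/m$ of a space of dimension $d^2\dim\mathcal H$. So there is a set of at most $2^K$ populations, with $K\le C_*(\log m)^{D+1}$, that contains for each $\Pi$ some $\Pi'$ with
$$\int\|N_\Pi-N_{\Pi'}\|_F\,dY\le C_*/m.$$
Taking traces gives $\int|p_\Pi-p_{\Pi'}|\le C_*/m$. Rules are bounded, and
$$p_\Pi(M_\Pi-M_{\Pi'})=N_\Pi-N_{\Pi'}+(p_{\Pi'}-p_\Pi)M_{\Pi'},$$
so $\mathcal E(M_{\Pi'})\le C_*/m$. Applying Theorem 2(b) to the rules $M_{\Pi'}$ completes the proof. □

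## V. Proofs of the Lower Bounds

### A. Proof of Theorem 1(a)

*One block.* First let $r=n+1$ and $d=2(n+1)$, and identify $\mathbb R^d$ with $\mathbb C^{n+1}$. For a unitary matrix $g$, let $P_g$ be the real orthogonal projector onto $g\mathbb R^{n+1}$. Let $\Pi_+$ be the law of $P_g$ for $g$ uniform on $\{\det g=\pm1\}$. Let $\Pi_-$ be its law for $g$ uniform on $\{\det g=\pm\mathrm i\}$. We use subscripts $\pm$ for the associated quantities.

Almost every $Y\in\mathbb C^{(n+1)\times n}$ has complex rank $n$. Let $v=v(Y)$ be the unit vector with $v^*Y=0$ and $\det[Y,v]>0$. The unitary matrix
$$h=I+(\mathrm i-1)vv^*$$
fixes $Y$ and has determinant $\mathrm i$. So $g\mapsto hg$ exchanges the two populations, while $p_{P_{hg}}(Y)=p_{P_g}(h^{-1}Y)=p_{P_g}(Y)$. It follows that
$$p_+(Y)=p_-(Y),\qquad M_\mp(Y)=hM_\pm(Y)h^{-1}. \tag{11}$$

In particular, $M_\pm$ commutes with $h^2=I-2vv^*$. It therefore preserves the real plane $\mathbb Cv$ and its orthogonal complement.

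Multiplication by $\mathrm i$ maps $g\mathbb R^{n+1}$ onto its orthogonal complement. Hence it anticommutes with $P_g-I/2$, and so with $M_\pm-I/2$. The map $h$ is the identity on $(\mathbb Cv)^\perp$ and multiplication by $\mathrm i$ on $\mathbb Cv$. Thus (11) gives
$$M_\pm-I/2=A'\oplus(\pm A'')\quad\text{on }(\mathbb Cv)^\perp\oplus\mathbb Cv, \tag{12}$$
where the spectra of $A'$ and of the $2\times2$ block $A''$ are symmetric about zero. Define $\gamma:=\mathbb E\|A''\|_{op}\le1/2$.

*The block $A''$ is nonzero.* Under $\Pi_+$ we may write $Y=gZ$, where $Z=\tau X+\mathrm i\sigma X'$ for independent standard $X,X'$. Define the cofactor vector $\omega$ by $\det[Z,u]=\omega^\top u$ for all $u$. Then
$$v(Z)=\bar\omega/\|\omega\|,\qquad v(Y)=\pm g\,v(Z),\qquad\|\omega\|^2=\det(Z^*Z)=\det(Y^*Y).$$
Using the real inner product, put
$$\xi:=\langle v(Y),P_gv(Y)\rangle-\tfrac12=\|\operatorname{Re}v(Z)\|^2-\tfrac12=\frac{\operatorname{Re}(\omega^\top\omega)}{2\|\omega\|^2}.$$
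By (12), $|\mathbb E[\xi\mid Y]|\le\|A''\|_{op}$.

Up to sign, each coordinate of $\omega$ is an $n\times n$ determinant with i.i.d. centered entries satisfying $\mathbb EZ_{11}^2=\tau^2-\sigma^2=1$. Its square has mean $n!$. Hence
$$\mathbb E[\xi\det(Y^*Y)]=(n+1)!/2\ne0 .$$
So $\mathbb E[\xi\mid Y]$ is not almost surely zero, and $\gamma>0$. As $\sigma\to0$, we have $\xi\to1/2$ almost surely. Since $\gamma\ge\mathbb E\xi$, it follows that $\gamma\to1/2$.

*General $d$ and $r$.* Take the direct sum of $L$ independent blocks, all with the same sign. Add $r-L(n+1)$ fixed directions inside the subspace and $d-r-L(n+1)$ fixed directions outside it. By (11), the two resulting populations give the same law to the data of all clients.

Put $\bar M=(M_++M_-)/2$. By (12), this replaces each block $\pm A''_l$ by zero. Each of $M_+-I/2$, $M_--I/2$ and $\bar M-I/2$ has its $r$ largest eigenvalues nonnegative and the others nonpositive. Therefore
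$$\Phi(M_\pm)-\Phi(\bar M)=\sum_{l=1}^L\|A_l''\|_{op}.$$
By (2), the regret of any PCA rule, averaged over the sign, is at least $L\gamma$. The averaged covariance regret of any rule is at least $\frac12\mathbb E\|M_+-\bar M\|_F^2\ge L\gamma^2$. The rule chosen by a procedure has the same law under both signs, so both bounds hold for every procedure. □

### B. Lower Bounds in Theorem 1(b) and (c)

We use Le Cam's two-point method in the following form.

**Fact 4.** *Suppose that the regrets of every fixed rule under $\Pi_+$ and $\Pi_-$ sum to at least $\delta$, and that $\chi^2(p_{\Pi_\pm}\|p_{\Pi_0})\le1/(16m)$ for some $\Pi_0$. Then the minimax regret is at least $\delta/4$.*

Indeed, regrets are nonnegative, and the two laws of $(Y_1,\dots,Y_m)$ have a common part of mass at least $1/2$.

*Part (b).* Suppose first that $r\ge2$ and $d-r\ge3$. All subspaces below contain $e_6,\dots,e_{r+3}$. Under $\Pi_0$, the remaining two directions span
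$$\operatorname{span}(e_1,e_2),\qquad\operatorname{span}(e_1,e_3),\qquad\mathcal V:=\operatorname{span}(e_4,e_5)$$
with probabilities $0.3$, $0.3$ and $0.4$.

Let $\pi_1,\pi_2,\pi_3$ be the posterior probabilities of these atoms. Then $M_{\Pi_0}(Y)$ is diagonal, with first five entries $(\pi_1+\pi_2,\pi_1,\pi_2,\pi_3,\pi_3)$. At $Y=0$ the posterior equals the prior. So on a neighborhood $\Omega$ of $0$, exactly $r-1$ eigenvalues exceed $\pi_3$, and the eigenspace of $\pi_3$ is $\mathcal V$. First-order perturbation of eigenvalues gives, for $Y\in\Omega$,
$$\Phi(N_{\Pi_0}+\varepsilon A)=\Phi(N_{\Pi_0})+\varepsilon\langle Q_0,A\rangle+\varepsilon\lambda_{\max}(A_{\mathcal V})+o(\varepsilon). \tag{13}$$
Here $Q_0$ projects onto the $r-1$ leading eigenvectors, and $A_{\mathcal V}$ is the compression of $A$ to $\mathcal V$.

Obtain $P_+$ from the third atom by replacing $e_4$ with $e_4\cos\theta+e_2\sin\theta$. Obtain $P_-$ by replacing $e_5$ with $e_5\cos\theta+e_2\sin\theta$ instead. Sufficiently close nondegenerate Gaussians have finite $\chi^2$ divergence, so we can fix $\theta\in(0,\pi/2)$ with $\chi^2(p_{P_\pm}\|p_{\Pi_0})<\infty$. Put $\Pi_\pm=(1-\varepsilon)\Pi_0+\varepsilon\delta_{P_\pm}$. Then $\chi^2(p_{\Pi_\pm}\|p_{\Pi_0})\le C_*\varepsilon^2$.

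By (2), the two regrets of any PCA rule sum to at least
$$\int\big[\Phi(N_{\Pi_+})+\Phi(N_{\Pi_-})-\Phi(N_{\Pi_+}+N_{\Pi_-})\big]\,dY .$$
The integrand is nonnegative. The compressions of $P_+$ and $P_-$ to $\mathcal V$ are $\operatorname{diag}(\cos^2\theta,1)$ and $\operatorname{diag}(1,\cos^2\theta)$. By (13), on $\Omega$ the integrand divided by $\varepsilon$ tends to $\sin^2\theta\,\min\{p_{P_+},p_{P_-}\}>0$. By Fatou's lemma, the integral is at least $c_*\varepsilon$ for all small $\varepsilon$. Apply Fact 4 with $\varepsilon$ a small multiple of $m^{-1/2}$.

The remaining case is $d-r=2$ and $r\ge3$. Use the construction for rank two and replace every $P$ by $I-P$. The posterior still equals the prior at $Y=0$. The sum of the $r$ largest eigenvalues of $aI-A$ differs from the sum of the two largest eigenvalues of $A$ by a linear function of $(a,A)$. Linear terms cancel in the integrand, so the same argument applies.

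*Part (c).* Fix $P_1\ne P_2$. Let $\Pi_\pm$ give them probabilities $(1\pm\varepsilon)/2$ and $(1\mp\varepsilon)/2$, and let $\Pi_0$ give them equal probabilities. Then $\chi^2(p_{\Pi_\pm}\|p_{\Pi_0})\le\varepsilon^2$. On $\{\|Y\|_F\le1\}$, both densities are at least $c_*$ and $\|M_{\Pi_+}-M_{\Pi_-}\|_F\ge c_*\varepsilon$. So the two regrets of any rule sum to at least $c_*\varepsilon^2$. Apply Fact 4 with $\varepsilon=1/(4\sqrt m)$. □

### C. Proof of Theorem 2(c)

Write $\mathbb R^d=\mathbb R^{r-1}\oplus\mathbb R^{2^K}\oplus\mathbb R^{d'}$, with orthonormal bases $(e_a)$ and $(f_l)$ for the last two summands. Put $\varepsilon=\min\{1,\frac12\sigma^2\sqrt{K/(mn)}\}$. Under $\Pi_a$, a client draws $l$ uniformly and has
$$P=I_{r-1}\oplus uu^\top,\qquad u=\sqrt\varepsilon\,e_a+\sqrt{1-\varepsilon}\,f_l .$$
Let $\mathcal M$ consist of the constant rules $I_{r-1}\oplus e_ae_a^\top$. The $a$-th rule has risk $1-\varepsilon$ under $\Pi_a$.

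Draw $a$ uniformly, and let $u$ and $l$ belong to client $0$. The posterior mean of $P_0$ given all the data is block diagonal, with first block $I_{r-1}$. So an optimal procedure returns $I_{r-1}\oplus\hat u\hat u^\top$ for a unit vector $\hat u$, and has risk $1-\mathbb E\langle\hat u,u\rangle^2$. Sampling a coordinate with probability equal to its square in $\hat u$ shows that $\mathbb E\langle\hat u,e_a\rangle^2$ and $\mathbb E\langle\hat u,f_l\rangle^2$ are at most the optimal probabilities of guessing $a$ and $l$.

Let $d'\to\infty$. Even given $a$, the data contain at most $n/(2\sigma^2)$ nats of information about $l$. By Fano's inequality, $\mathbb E\langle\hat u,f_l\rangle^2\to0$.

Given a client's latent factors, the likelihood ratio of its last $d'$ rows against pure noise is an average of $d'$ i.i.d. variables of mean one. It tends to one in $L^1$. So, up to $o(1)$ in total variation, these rows can be replaced by independent noise for all clients.

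After this replacement, the informative data are $(m+1)n$ samples from $\mathcal N(0,\sigma^2I+\varepsilon e_ae_a^\top)$. They contain at most $(m+1)n\varepsilon^2/(4\sigma^4)\le K/8$ nats about $a$. Fano's inequality gives
$$\mathbb E\langle\hat u,e_a\rangle^2\le\frac{K/8+\log2}{K\log2}+o(1)\le0.7+o(1).$$
By the triangle inequality in $L^2$, $\mathbb E\langle\hat u,u\rangle^2\le3\varepsilon/4$ for large $d'$. The regret averaged over $a$ is therefore at least $\varepsilon/4$. □

## VI. Conclusion

In the hierarchical Bayes model of personalized PCA, collaboration can replace knowledge of the population exactly when each client has at least $\min\{r,d-r\}$ samples. Below this threshold, some populations cannot be told apart although they call for different PCs. At and above it, each client can simulate the validation sample that it lacks, which gives near-optimal rates and dimension-free oracle inequalities.

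Our results assume Gaussian data with a known noise level, and several finer questions remain open. We have not determined the exact logarithmic factors, the reconstruction rate when $k=1$ or $(d,r)=(4,2)$, or the covariance rate when $d-r\le n<r$. The exact regret below the threshold is also unknown, and our constant $\gamma$ may be small when the noise is large. Finally, we do not know whether the weights must grow exponentially in $r$ when $n$ is close to $r$.
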